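# Sharp Convergence Rates of a Modified LS Method for Convex and Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Du proved that their modified LS method with the strong Wolfe line search is globally convergent when the gradient is Lipschitz continuous and the level set is bounded. We show that a lower bound on the objective can replace the bounded level set, and we determine the speed of the method. For $\mu$-strongly convex functions with $M$-Lipschitz gradient it needs $O(\frac{M+\nu}{\mu}\log\frac1\varepsilon)$ iterations, where $\nu\ge0$ is its Dai–Liao parameter. This order is sharp whenever $M\ge12\mu$. For functions with curvature in $[-\rho,M]$ and a given initial optimality gap, the dimension-free worst-case number of iterations needed for $\|g_k\|<\varepsilon$ is $\Theta(\varepsilon^{-2})$ if $\rho=0$, is $\Theta(\varepsilon^{-4})$ if $\rho>0$ and $\nu=0$, and is $\exp(\Theta(\varepsilon^{-2}))$ if $\rho>0$ and $\nu>0$. The same approach gives the rate $(1-\mu/M)^k$ for the PRP method with exact line search on smooth strongly convex functions.

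## 1. Introduction

We consider the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $[a]_+=\max\{a,0\}$.

Liu and Du [1] combined a variant [2] of the Liu–Storey (LS) formula [3] with a term of Dai–Liao type [4]. Their MLS method uses

$$\beta_{k+1}=\frac{\big[\|g_{k+1}\|^2-|g_{k+1}^Tg_k|-\nu g_{k+1}^Ts_k\big]_+}{u|g_{k+1}^Td_k|-g_k^Td_k},\qquad u\ge1,\quad\nu\ge0.\tag{1.3}$$

Assuming a bounded level set and a Lipschitz gradient, they proved $\lim\|g_k\|=0$ for uniformly convex functions and $\liminf\|g_k\|=0$ for general functions. The second proof follows Gilbert and Nocedal [5]. Neither result gives a rate.

For $\nu=0$, formula (1.3) lies between zero and the Dai–Yuan parameter [6], and convergence without a bounded level set follows from [7]. For $\nu>0$ it can exceed that parameter. Boundedness cannot be dropped for every method: Diao [8] showed that the Hestenes–Stiefel method can fail on a function that is bounded below and has a Lipschitz gradient.

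Several complexity bounds are known for methods with added restarts or safeguards, such as those of [9–11]. Less is known for unrestarted methods. For the Polak–Ribière–Polyak (PRP) method with exact line search on $\mu$-strongly convex functions with $M$-Lipschitz gradient, linear convergence goes back to Polyak [12]. The best bound known to us is due to Das Gupta et al. [13]. It is a factor $\big(\frac{1-q^2}{1+q^2}\big)^2$ per iteration, with $q=\mu/M$, and gives $O((M/\mu)^2\log\frac1\varepsilon)$ iterations.

In this paper we leave the MLS method unchanged and strengthen both theorems of [1].

1. On convex functions with $M$-Lipschitz gradient, every strong Wolfe implementation satisfies the classical bounds of steepest descent, up to a constant and with $M+\nu$ in place of $M$ (Theorems 3.2 and 3.3). With exact line search, the argument also lowers the PRP bound to $O((M/\mu)\log\frac1\varepsilon)$ (Theorem 3.4).
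2. On functions that are bounded below and have a Lipschitz gradient, the method converges without a bounded level set. The iteration bound shows explicitly how negative curvature and $\nu$ interact (Theorem 3.5).
3. Examples give the matching orders stated in the abstract (Section 4).

The main tool is a product inequality. A single step can be much worse than a gradient step, but on convex functions the steps are as good in geometric mean. Combining such a product with a bound on $\|y_k\|^2/y_k^Ts_k$ is an idea from Powell's analysis of the BFGS method [14].

## 2. The Sufficient Descent Property and the Growth of the Directions

**MLS Method** (with tolerance zero)

*Step 1.* Choose $x_1$ and $0<\delta<1/2$, $\delta<\sigma<1$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k,\qquad|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k.\tag{2.1}$$

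*Step 3.* Form $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3), increase $k$ by one, and return to Step 2.

When $d_k$ is a descent direction, define

$$P_k=-g_k^Td_k,\qquad w_k=\frac{d_k}{P_k},\qquad p_k=-g_k^Ts_k,\qquad r_k=g_{k+1}^Tw_k.$$

Then $g_k^Tw_k=-1$ and $s_k=p_kw_k$, and (2.1) reads

$$f_k-f_{k+1}\ge\delta p_k,\qquad|r_k|\le\sigma.\tag{2.2}$$

The update becomes $d_{k+1}=-g_{k+1}+b_kw_k$, where

$$b_k=\frac{\big[\|g_{k+1}\|^2-|g_{k+1}^Tg_k|-\nu r_kp_k\big]_+}{1+u|r_k|},\qquad P_{k+1}=\|g_{k+1}\|^2-b_kr_k.\tag{2.3}$$

If $P_{k+1}>0$, then

$$w_{k+1}=\kappa_kw_k-\frac{g_{k+1}}{P_{k+1}},\qquad\kappa_k=\frac{b_k}{P_{k+1}}.\tag{2.4}$$

The following is [1, Theorem 2.1] with a slightly better constant.

**Theorem 2.1.** *The MLS directions satisfy $g_k^Td_k\le-\|g_k\|^2/(1+\sigma)$.*

*Proof.* The claim is clear for $k=1$. Suppose that it holds for $k$ and that $g_k\ne0$. If $r_k<0$, then $P_{k+1}\ge\|g_{k+1}\|^2$. If $r_k\ge0$, then $b_k\le\|g_{k+1}\|^2/(1+r_k)$, so $P_{k+1}\ge\|g_{k+1}\|^2/(1+r_k)$. □

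In particular, admissible steps exist whenever $f$ is bounded below. Below, a statement involving $N$ steps presupposes that $g_1,\dots,g_N\ne0$.

**Lemma 2.2.** *If $g_{k+1}\ne0$, then*

$$\|w_{k+1}\|^2\le\frac1{\|g_{k+1}\|^2}+\Big(1+\frac{3\nu p_k}{\|g_{k+1}\|^2}\Big)\|w_k\|^2.\tag{2.5}$$

*Moreover, after $N$ steps,*

$$\prod_{k=1}^N\frac{Z_k}{\|g_k\|}\ge1,\qquad\text{where }Z_k=\Big(\frac{3\|y_k\|^2}{(1-\sigma)^2}+\frac{\nu p_k}2\Big)^{1/2}.\tag{2.6}$$

*Proof.* Put $\gamma=\|g_{k+1}\|>0$. As in [6], expanding the square in (2.4) gives

$$\|w_{k+1}\|^2=\kappa_k^2\|w_k\|^2+\frac{2P_{k+1}-\gamma^2}{P_{k+1}^2}\le\kappa_k^2\|w_k\|^2+\frac1{\gamma^2}.\tag{2.7}$$

Let $B=[\gamma^2-|g_{k+1}^Tg_k|]_+$ and $X=\nu p_k/\gamma^2$. Since $B\le[g_{k+1}^Ty_k]_+$, we have $B\le\min\{\gamma^2,\gamma\|y_k\|\}$.

If $r_k\ge0$, then $b_k\le B/(1+r_k)$ and $P_{k+1}\ge\gamma^2/(1+r_k)$. Hence $\kappa_k\le B/\gamma^2$.

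If $r_k=-t<0$, then $b_k\le B+\nu tp_k$. The function $b\mapsto b/(\gamma^2+tb)$ is increasing and subadditive on $[0,\infty)$, so

$$\kappa_k\le\frac B{\gamma^2}+\frac{tX}{1+t^2X}.$$

In both cases,

$$0\le\kappa_k\le\min\{1,\|y_k\|/\gamma\}+\min\{X,\sqrt X/2\}.\tag{2.8}$$

Thus $\kappa_k^2\le1+2X+X/4\le1+3X$, which proves (2.5).

Now let $D_k=\|g_k\|\|w_k\|$, so that $D_1=1$. From $y_k^Tw_k=1+r_k\ge1-\sigma$ we obtain

$$1\le\frac{\|y_k\|\|w_k\|}{1-\sigma}\le Z_k\|w_k\|.\tag{2.9}$$

By (2.7), (2.8), and the first inequality in (2.9),

$$D_{k+1}^2\le1+\Big(\|y_k\|+\frac{\sqrt{\nu p_k}}2\Big)^2\|w_k\|^2\le Z_k^2\|w_k\|^2.$$

Therefore $D_{k+1}\le D_kZ_k/\|g_k\|$ for $k<N$, while (2.9) gives $1\le D_NZ_N/\|g_N\|$. Multiplying these inequalities proves (2.6). □

## 3. The Global Convergence Properties

Let $\mathcal L=\{x:f(x)\le f_1\}$, $f_*=\inf f$, $E_k=f_k-f_*$, and $C=6/(1-\sigma)^2$.

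**Assumption A.** (i) $f$ is bounded below.

(ii) There are constants $M>0$ and $0\le\rho\le M$ such that, for all $x,x'\in\mathcal L$, the vectors $s=x'-x$ and $y=g(x')-g(x)$ satisfy

$$\|y\|^2\le(M-\rho)y^Ts+M\rho\|s\|^2.\tag{3.1}$$

For $\rho=M$, condition (3.1) is exactly the Lipschitz condition on $\mathcal L$. Hence Assumption H of [1] implies Assumption A.

Smaller values of $\rho$ express less negative curvature. Let $\mathcal F(\rho,M)$ be the class of $C^1$ functions on $R^n$ for which $f+\frac\rho2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-f$ are convex. For $C^2$ functions, this means that the Hessian eigenvalues lie in $[-\rho,M]$. Every such function satisfies (3.1), because [15, Theorem 2.1.5], applied to $f+\frac\rho2\|\cdot\|^2$, gives

$$\|y+\rho s\|^2\le(M+\rho)(y+\rho s)^Ts.$$

The class $\mathcal F(0,M)$ consists of the convex functions with $M$-Lipschitz gradient.

**Lemma 3.1.** *Under Assumption A, the MLS method satisfies $\|g_k\|^2\le2ME_k$ and*

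$$N\le\sqrt C\sum_{k=1}^N\frac{\sqrt{(M+\nu)p_k}+\sqrt{M\rho}\,p_k\|w_k\|}{\|g_k\|}.\tag{3.2}$$

*Proof.* Condition (3.1) gives $(\|y\|-M\|s\|)(\|y\|+\rho\|s\|)\le0$, so $g$ is $M$-Lipschitz on $\mathcal L$. As long as the segment from $x_k$ to $x_k-tg_k$ stays in $\mathcal L$, we have

$$f(x_k-tg_k)\le f_k-t(1-Mt/2)\|g_k\|^2.$$

By continuity, the segment stays in $\mathcal L$ up to $t=1/M$. This proves the first claim.

Since $0<y_k^Ts_k=(1+r_k)p_k\le2p_k$, condition (3.1) gives $\|y_k\|^2\le2Mp_k+M\rho p_k^2\|w_k\|^2$. Hence

$$Z_k^2\le C\big[(M+\nu)p_k+M\rho p_k^2\|w_k\|^2\big].$$

By (2.6) and the arithmetic–geometric mean inequality, $\sum_{k\le N}Z_k/\|g_k\|\ge N$. This yields (3.2). □

We begin with uniformly convex functions. The proof uses only the Polyak–Łojasiewicz inequality

$$\|g(x)\|^2\ge2\mu(f(x)-f_*),\qquad x\in\mathcal L,\tag{3.3}$$

where $\mu>0$, so it also covers some nonconvex functions.

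**Theorem 3.2.** *Suppose that Assumption A and (3.3) hold, and that either $\rho=0$ or $\nu\le\delta\mu/3$. Then the MLS method satisfies*

$$\frac{\|g_{N+1}\|^2}{2M}\le E_{N+1}\le E_1e^{-N/\Gamma},\qquad\Gamma=C\Big(\frac{M+\nu}{\delta\mu}+\frac{M\rho}{\delta^2\mu^2}\Big).\tag{3.4}$$

*In particular, if $f\in\mathcal F(0,M)$ is $\mu$-strongly convex, then (3.4) holds for every $\nu\ge0$ with $\Gamma=C(M+\nu)/(\delta\mu)$.*

*Proof.* Put $q_k=1-E_{k+1}/E_k$, $Q=\sum_{k\le N}q_k$, and $V_k=2\mu E_k\|w_k\|^2$. Then $E_{N+1}\le E_1e^{-Q}$ and $p_k\le q_kE_k/\delta$. By (3.3),

$$\frac{p_k}{\|g_k\|^2}\le\frac{q_k}{2\delta\mu},\qquad\frac{p_k\|w_k\|}{\|g_k\|}\le\frac{q_k\sqrt{V_k}}{2\delta\mu}.\tag{3.5}$$

If $\nu\le\delta\mu/3$, then (2.5) and (3.3) give, for $k<N$,

$$V_{k+1}\le1+\Big(1-q_k+\frac{3\nu q_k}{2\delta\mu}\Big)V_k\le1+\Big(1-\frac{q_k}2\Big)V_k.$$

Since $V_1\le1$, summation gives $V_N+\frac12\sum_{k<N}q_kV_k\le N$. Consequently $\sum_{k\le N}q_kV_k\le2N$, and so $\sum_{k\le N}q_k\sqrt{V_k}\le\sqrt{2NQ}$. This estimate is not needed when $\rho=0$.

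In either case, (3.2), (3.5), and the Cauchy–Schwarz inequality yield

$$N\le\sqrt{CNQ}\left(\sqrt{\frac{M+\nu}{2\delta\mu}}+\sqrt{\frac{M\rho}{2\delta^2\mu^2}}\right).$$

Squaring gives $N\le\Gamma Q$. The bound on the gradient comes from Lemma 3.1. □

Uniform convexity is not needed for strong convergence with a rate.

**Theorem 3.3.** *Let $f\in\mathcal F(0,M)$, and suppose that every point of $\mathcal L$ lies within distance $R$ of a minimizer. Then the MLS method satisfies*

$$\frac{\|g_{N+1}\|^2}{2M}\le E_{N+1}\le\frac{C(M+\nu)R^2}{\delta N}.\tag{3.6}$$

*Proof.* We may assume $E_{N+1}>0$. Inequality (3.2) with $\rho=0$ and the Cauchy–Schwarz inequality give

$$\sum_{k\le N}\frac{p_k}{\|g_k\|^2}\ge\frac N{C(M+\nu)}.$$

Convexity gives $E_k\le R\|g_k\|$. Hence

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{\delta p_k}{E_k^2}\ge\frac{\delta p_k}{R^2\|g_k\|^2}.$$

Summing over $k$ and using Lemma 3.1 proves (3.6). □

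With exact line search the constants simplify, and $\beta_k$ may have either sign.

**Theorem 3.4.** *Let $f\in\mathcal F(0,M)$ be $\mu$-strongly convex. Consider (1.2) with exact line search and*

$$|\beta_{k+1}|\le|g_{k+1}^Ty_k|/\|g_k\|^2.$$

*This includes the MLS, LS, PRP, and Hestenes–Stiefel methods. Then*

$$E_{N+1}\le(1-\mu/M)^NE_1.\tag{3.7}$$

*Proof.* Here $P_k=\|g_k\|^2$, $g_{k+1}^Tw_k=0$, and $y_k^Tw_k=1$. The component of $y_k$ orthogonal to $w_k$ has squared norm $\|y_k\|^2-\|w_k\|^{-2}$, and only this component contributes to $g_{k+1}^Ty_k$. Thus, if $g_{k+1}\ne0$,

$$D_{k+1}^2=1+\frac{\beta_{k+1}^2\|d_k\|^2}{\|g_{k+1}\|^2}\le1+\big(\|y_k\|^2-\|w_k\|^{-2}\big)\|w_k\|^2=D_k^2\frac{\|y_k\|^2}{\|g_k\|^2}.$$

Also $\|y_N\|\|w_N\|\ge1$. It follows that $\prod_{k\le N}\|y_k\|/\|g_k\|\ge1$.

By [15, Theorem 2.1.5] and $g_{k+1}^Ts_k=0$, we have $f_k-f_{k+1}\ge\|y_k\|^2/(2M)$. The numbers $\eta_k=2M(f_k-f_{k+1})/\|g_k\|^2$ therefore have product at least $1$, and hence mean at least $1$. By (3.3),

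$$0\le E_{k+1}/E_k\le1-\mu\eta_k/M.$$

The arithmetic–geometric mean inequality now gives (3.7). □

We turn to general functions.

**Theorem 3.5.** *Suppose that Assumption A holds and $E_1\le\Delta$. If the MLS method has $\|g_k\|\ge\varepsilon>0$ for $k=1,\dots,N$, then*

$$N\le2C\left[\frac{(M+\nu)\Delta}{\delta\varepsilon^2}+\frac{M\rho\Delta^2}{\delta^2\varepsilon^4}\exp\Big(\frac{3\nu\Delta}{\delta\varepsilon^2}\Big)\right].\tag{3.8}$$

*In particular, the method either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$, whether or not $\mathcal L$ is bounded.*

*Proof.* Let $S=\Delta/\delta$. By (2.2), $\sum_{k\le N}p_k\le S$. Iterating (2.5) from $\|w_1\|=1/\|g_1\|$ gives

$$\|w_k\|^2\le\frac N{\varepsilon^2}e^{3\nu S/\varepsilon^2},\qquad k\le N.$$

Substitution in (3.2) yields

$$N\le\frac{\sqrt{CN}}\varepsilon\left(\sqrt{(M+\nu)S}+\frac{\sqrt{M\rho}\,S}\varepsilon e^{3\nu S/(2\varepsilon^2)}\right).$$

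Squaring proves (3.8). For an infinite run, (3.8) forces $\inf_k\|g_k\|=0$. Since no $g_k$ vanishes, the lower limit is zero. □

## 4. Worst-Case Examples

Numerical experiments with the method are reported in [1]. Here we test the bounds of Section 3 by exact examples. The parameters $\delta,\sigma,u$ are arbitrary within their ranges. Put

$$\tau=\min\{\sigma,1/4\},\qquad K=8(1+u\tau)/\tau.$$

By (2.3) and (2.4),

$$r_k=-\tau\ \text{ and }\ b_k\ge4\|g_{k+1}\|^2\quad\Longrightarrow\quad\kappa_k\ge\frac4{1+4\tau}\ge2.\tag{4.1}$$

**Theorem 4.1.** *In each case below there are a $\mu$-strongly convex $f\in\mathcal F(0,M)$ on $R^2$ and an infinite MLS run with the stated property.*

*(i) If $M\ge12\mu$, then $E_{N+1}\ge\frac18(1-6\mu/M)^{2N}E_1$ for all $N\ge1$. This run uses exact line search and works for every $\nu$.*

*(ii) If $M>\mu$ and $\nu>K\mu$, then $E_{k+1}\ge(1-K\mu/\nu)E_k$ for all large $k$.*

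*Proof.* (i) Choose $\lambda\in(0,1)$ with

$$\frac\mu M=\frac{(1-\lambda)(2-\lambda)}{(1+\lambda)(2+\lambda)}.$$

Then $1-\lambda\le6\mu/M\le1/2$. Put $\theta=\lambda/2$, $a=\sqrt{1-\theta}$, $c=\sqrt{1+\theta}$, and $M_1=Ma^2/c^2$. Note that $\mu\le M_1\le M$. Define

$$f(\xi,\zeta)=\frac\mu2\xi^2+\frac{M_1-\mu}2\Big[\xi-\frac a\mu\Big]_+^2+\frac M2\zeta^2.$$

For $k\ge2$, set

$$x_k=\lambda^{k-2}\Big(\frac a\mu,\frac{(-1)^kc}M\Big),\qquad d_k=-\lambda^{k-2}\Big(\frac1a,\frac{(-1)^k}c\Big).$$

Then $g_k=\lambda^{k-2}(a,(-1)^kc)$ and $g_{k+1}^Td_k=0$. Also $x_{k+1}=x_k+\alpha d_k$, with

$$\alpha=(1-\lambda)a^2/\mu=(1+\lambda)c^2/M.$$

Formula (1.3) gives $\beta_{k+1}=\lambda^2-\lambda\theta=\lambda\theta$. Since $a^2+\theta=c^2-\theta=1$, the recursion (1.2) reproduces $d_{k+1}$.

To start the run, let $v=(ac/\theta)(c,-a)$ and $x_1=x_2+v/(Ma^2)$. Differentiating $f$ gives $g_1=v$, which is orthogonal to $g_2$. Thus $x_2$ is the exact steepest descent iterate, $\beta_2=\theta^2/(a^2c^2)$, and $-g_2-\beta_2g_1=d_2$.

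On each step segment $f$ is quadratic. Hence $f_k-f_{k+1}=p_k/2$, and (2.2) holds. Finally, $1/4\le\theta\le1/2$ gives

$$E_1-E_2=\frac{1+\theta}{M\theta^2}\le\frac{20}M,\qquad E_2\ge\frac1{4\mu}.$$

So $E_1\le8E_2$, and the claim follows from $E_{N+1}=\lambda^{2N-2}E_2$.

(ii) Let $f(\xi,\zeta)=\frac\mu2(\xi^2+\zeta^2)+\frac{M-\mu}2[\xi-1]_+^2$. Start at $x_1=(1+\eta,1)$ with $\eta>0$, and take an exact step. Since $g_1$ is not parallel to $x_1$, we have $x_2\ne0$. As $\eta\to0$, we have $x_2\to0$ and $(f_1-f_2)/p_1\to1/2$. For small $\eta$, therefore, the step is admissible, $\|x_2\|<1$, and

$$1<D_2^2=1+\frac{\|g_2\|^2}{\|g_1\|^2}\le D_*^2:=\frac\nu{K\mu}.$$

In the unit disk, $g(x)=\mu x$. Suppose that $x_k$ lies in this disk and $1<D_k\le D_*$. For $t\in[0,\tau]$, take $p_k=(1-t)/(\mu\|w_k\|^2)$. This step stays in the disk and has $r_k=-t$ and $f_k-f_{k+1}=(1+t)p_k/2$, so it is admissible. Direct calculation gives

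$$\frac{E_{k+1}}{E_k}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=1-\frac{1-t^2}{D_k^2},\qquad b_k=\frac{t(1-t)(\nu/\mu-1)}{(1+ut)D_k^2}\|g_k\|^2.$$

At $t=0$ we have $\kappa_k=0$. At $t=\tau$, using $1-\tau\ge3/4$ and $\nu\ge3\mu$, we have $b_k\ge4\|g_k\|^2\ge4\|g_{k+1}\|^2$, so $\kappa_k\ge2$ by (4.1). By continuity, every value $\kappa_k\in[0,2]$ is attainable.

In the plane, $D_k^2=1+\det(g_k,w_k)^2$. Since $g_{k+1}-g_k$ is parallel to $w_k$, formula (2.4) gives

$$D_{k+1}^2-1=\kappa_k^2(D_k^2-1).$$

We can thus reach $D_k=D_*$ in finitely many steps and then keep $\kappa_k=1$. From that point on, $E_{k+1}/E_k\ge1-D_*^{-2}$. □

For $M\ge12\mu$, the order $(M+\nu)/\mu$ in the strongly convex case of Theorem 3.2 is therefore sharp, up to factors depending on $\delta,\sigma,u$. Indeed, use (i) when $\nu\le2KM$ and (ii) otherwise.

Taking $\mu=M/(12N)$ and $R^2=2E_1/\mu$ in (i) gives $E_{N+1}\ge MR^2/(768N)$. So the order $1/N$ in Theorem 3.3 is sharp as well.

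The remaining examples use smooth interpolation. The next lemma is a version of results of Taylor et al. [16], Drori and Shamir [17], and Rotaru et al. [18]. We include a proof for completeness.

**Lemma 4.2.** *Let finitely many triples $(x_i,g_i,f_i)$ be given. Suppose that, for all $i,j$, with $s=x_i-x_j$ and $y=g_i-g_j$,*

$$2(M+\rho)\Big|f_i-f_j-\frac12(g_i+g_j)^Ts\Big|\le(M-\rho)y^Ts+M\rho\|s\|^2-\|y\|^2.\tag{4.2}$$

*Then some $f\in\mathcal F(\rho,M)$ with bounded level sets satisfies $f(x_i)=f_i$, $\nabla f(x_i)=g_i$, and*

$$\inf f\ge\min_i\big(f_i-\|g_i\|^2/(2M)\big).$$

*Proof.* Put $z_i=x_i-g_i/M$, $v_i=f_i-\|g_i\|^2/(2M)$, and $h=M\rho/(M+\rho)$. Expanding the squares shows that (4.2) implies

$$v_i-g_j^T(z_i-z_j)+\frac h2\|z_i-z_j\|^2\ge v_j.\tag{4.3}$$

For $\lambda$ in the unit simplex, write $z=\sum_i\lambda_iz_i$ and define

$$F(x,\lambda)=\frac M2\|x-z\|^2+\sum_i\lambda_i\Big(v_i+\frac h2\|z_i-z\|^2\Big),\qquad f(x)=\min_\lambda F(x,\lambda).$$

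The lower bound on $f$ and the boundedness of its level sets are immediate.

The function $\frac M2\|x\|^2-f(x)$ is a maximum of affine functions, so it is convex. Moreover, $F+\frac\rho2\|x\|^2$ equals

$$\frac{\|(M+\rho)x-Mz\|^2}{2(M+\rho)}$$

plus a linear function of $\lambda$. It is jointly convex, so $f+\frac\rho2\|\cdot\|^2$ is convex. A function that is both semiconvex and semiconcave is $C^1$. Hence $f\in\mathcal F(\rho,M)$.

Finally, (4.3) gives

$$F(x_j,\lambda)=\frac{\|g_j\|^2}{2M}+\frac{M-h}2\|z-z_j\|^2+\sum_i\lambda_i\Big(v_i-g_j^T(z_i-z_j)+\frac h2\|z_i-z_j\|^2\Big)\ge f_j,$$

with equality at the $j$th vertex of the simplex. Thus $v_j+\frac M2\|x-z_j\|^2$ majorizes $f$ and touches it at $x_j$. This gives $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$. □

Let $\mathcal N(\varepsilon)$ be the largest $N$ for which some MLS run has $\|g_k\|\ge\varepsilon$ for all $k\le N$. The maximum is over all dimensions, all $f\in\mathcal F(\rho,M)$, all starting points with $E_1\le\Delta$, and all admissible steps.

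**Theorem 4.3.** *(i) If $M\Delta\ge2\varepsilon^2$, then, for every $\nu\ge0$,*

$$\mathcal N(\varepsilon)\ge\frac1{32}\Big(\frac{M\Delta}{\varepsilon^2}+\frac{M\rho\Delta^2}{\varepsilon^4}\Big).$$

*(ii) If $\nu>0$ and $\rho\Delta\ge62\varepsilon^2$, then*

$$\mathcal N(\varepsilon)\ge2^{\nu\Delta/(K\varepsilon^2)-1},$$

*and the example can be taken in $R^4$.*

*Proof.* In both constructions we put $x_1=0$, $f_1=0$, and $f_{k+1}=f_k-p_k/2$. The decrease condition in (2.2) then holds.

(i) Let

$$N=\Big\lfloor\max\Big\{\frac{M\Delta}{2\varepsilon^2},\frac{M\rho\Delta^2}{8\varepsilon^4}\Big\}\Big\rfloor\ge1.$$

This number is at least the asserted bound. We use orthogonal gradients, as is customary in lower bounds for first-order methods. In $R^N$, take

$$g_k=\varepsilon e_k,\qquad d_k=-\varepsilon(e_1+\dots+e_k),\qquad\alpha_k=\min\Big\{\frac2M,\sqrt{\frac2{M\rho k}}\Big\},$$

where the second entry is $+\infty$ if $\rho=0$. Then $r_k=0$ and $\beta_{k+1}=1$, so these data follow the MLS recursion.

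For $i>j$, put $A=\alpha_j+\dots+\alpha_{i-1}$ and $s=x_i-x_j$. We have

$$g_i^Ts=0,\qquad g_j^Ts=-\varepsilon^2A,\qquad f_i-f_j=-\varepsilon^2A/2,\qquad\|s\|^2\ge j\varepsilon^2A^2.$$

The left side of (4.2) vanishes. The right side is at least

$$\varepsilon^2\big[(M-\rho)\alpha_j+M\rho j\alpha_j^2-2\big],$$

which is nonnegative for either value of $\alpha_j$. Since (4.2) is symmetric in $i$ and $j$, Lemma 4.2 applies. The resulting function satisfies

$$E_1\le\varepsilon^2\min\Big\{\frac NM,\sqrt{\frac{2N}{M\rho}}\Big\}+\frac{\varepsilon^2}{2M}\le\Delta.$$

(ii) Fix a unit vector $e\in R^4$. Put $g_1=-\varepsilon e$, $\Lambda=12\varepsilon/\rho$, and $\omega_k=e^Tw_k$, so that $\omega_1=1/\varepsilon$. At step $k$, choose a unit vector $n_k$ orthogonal to $e$, $g_k$, and $w_k$. We use two kinds of steps, and neither decreases $\omega_k$.

A *plain step* has

$$p_k=\Lambda/\omega_k,\qquad g_{k+1}=\varepsilon n_k.$$

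Then $r_k=0$ and $\kappa_k=1$, so $\omega_{k+1}=\omega_k$.

An *amplifying step* is taken only after a plain step, so that $g_k^Te=0$. It has

$$p_k=\max\{\Lambda/\omega_k,\ K\varepsilon^2/\nu\},\qquad g_{k+1}=\varepsilon n_k-(\tau/\omega_k)e.$$

Then $r_k=-\tau$, $g_{k+1}^Tg_k=0$, and $\varepsilon^2\le\|g_{k+1}\|^2\le2\varepsilon^2$. Moreover,

$$b_k\ge\frac{\nu\tau p_k}{1+u\tau}\ge8\varepsilon^2\ge4\|g_{k+1}\|^2.$$

Since $e^Tg_{k+1}<0$, relations (4.1) and (2.4) give $\omega_{k+1}\ge2\omega_k$.

Let $J=\lfloor\nu\Delta/(K\varepsilon^2)\rfloor$. Take $J$ pairs, each consisting of a plain step and an amplifying step, and then $2^J$ plain steps. Every gradient has norm at least $\varepsilon$, and

$$\sum_kp_k\le\sum_{j=0}^{J-1}2\Lambda\varepsilon2^{-j}+\frac{JK\varepsilon^2}\nu+\Lambda\varepsilon\le\frac{60\varepsilon^2}\rho+\Delta.$$

It remains to check (4.2). For $i>j$,

$$\|s\|\ge e^Ts=\sum_{k=j}^{i-1}p_k\omega_k\ge\Lambda.$$

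Since $\omega_k\ge1/\varepsilon$, this also gives $|f_i-f_j|\le\varepsilon\|s\|/2$. All gradients have norm at most $3\varepsilon/2$. Thus the left side of (4.2) is at most $8M\varepsilon\|s\|$, while the right side is at least

$$12M\varepsilon\|s\|-3M\varepsilon\|s\|-9\varepsilon^2\ge8M\varepsilon\|s\|.$$

Here we used $\rho\|s\|\ge12\varepsilon$ and $M\ge\rho$. Lemma 4.2 gives a function that realizes the run and satisfies

$$E_1\le\frac{30\varepsilon^2}\rho+\frac\Delta2+\frac{\varepsilon^2}M\le\Delta.$$

The run contains more than $2^J$ iterates, which proves the bound. □

Theorems 3.5 and 4.3 together give the following classification.

**Corollary 4.4.** *Fix $M,\Delta>0$, $\rho\in[0,M]$, and the parameters of the MLS method. As $\varepsilon\to0$,*

$$\mathcal N(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2}),&\rho=0,\\ \Theta(\varepsilon^{-4}),&\rho>0,\ \nu=0,\\ \exp(\Theta(\varepsilon^{-2})),&\rho>0,\ \nu>0.\end{cases}$$

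*If $\nu=0$ and $M\Delta\ge2\varepsilon^2$, then, more precisely,*

$$\mathcal N(\varepsilon)=\Theta\Big(\frac{M\Delta}{\varepsilon^2}\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big),$$

*with constants depending only on $\delta$ and $\sigma$.*

The functions in Theorem 4.3 satisfy Assumption H of [1]. They depend on $\varepsilon$, and so do the diameters of their level sets. The corollary therefore does not describe classes in which that diameter is prescribed.
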